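# ON THE ERROR OF THE GMRES METHOD FOR ILL-POSED PROBLEMS WITH A RAY OF MINIMAL RESOLVENT GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Lewis and Reichel proved that the GMRES method, stopped by the discrepancy principle with a large enough constant, regularizes an ill-posed equation $Ax=b$ when the Arnoldi process for the error-free right-hand side breaks down. We dispense with the breakdown for bounded injective operators whose resolvent is $O(1/|\zeta|)$ in a closed sector of opening $g\pi$, $0<g<1$. The sector may be arbitrarily narrow, and the discrepancy constant only has to exceed a number determined by $A$. For noise level $\delta$ and a solution of smoothness $\mu>0$ relative to $A$, the error at the termination index $m$ is $O(m^{2-2g}\delta^{\mu/(\mu+1)})$, and also $O(\delta^{(\mu-\mu_0)/(\mu+1)})$ with $\mu_0=2/g-2$. For this class of operators, neither the power of $m$ nor the latter power of $\delta$ can be improved, and convergence is guaranteed precisely when $\mu\ge\mu_0$. Every $\mu>0$ suffices if, in addition, the singular values of $A$ decay faster than any power. We also treat several sectors, and we lower the discrepancy constant required in the case of breakdown.

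**Key words.** GMRES, ill-posed problems, discrepancy principle, resolvent condition, convergence rates.

**AMS subject classifications.** 65F10, 65J20, 47A52

## 1. Introduction.

Let $A$ be a bounded injective linear operator on a real or complex separable Hilbert space $\mathcal X$, scaled so that $\|A\|\le1$. We consider the equation

$$Ax=b,\tag{1.1}$$

where $b\neq0$ belongs to the range $\mathcal R(A)$. The problem is ill-posed when $A^{-1}$ is unbounded. In place of $b$, we are given a noise level $\delta>0$ and an element $b^\delta$ with

$$\|b-b^\delta\|\le\delta.\tag{1.2}$$

Let $x_m^\delta$ denote the iterates of the GMRES method of Saad and Schultz [17] for the right-hand side $b^\delta$, with $x_0^\delta=0$. The iterations are stopped by the discrepancy principle.

**Stopping Rule 1.1.** *Fix $\alpha>0$. The termination index $m_\delta$ is the least $m$ with $\|b^\delta-Ax_m^\delta\|\le\alpha\delta$.*

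We always assume that $(\alpha+1)\delta<\|b\|$, so that $m_\delta\ge1$. The GMRES method is called a *regularization method* for (1.1) if $m_\delta$ is finite for all small $\delta$ and all $b^\delta$ that satisfy (1.2), and

$$\lim_{\delta\searrow0}\ \sup_{\|b-b^\delta\|\le\delta}\|x-x^\delta_{m_\delta}\|=0.$$

We say that $x$ has *smoothness* $\mu>0$ if, for some integer $k\ge\mu$,

$$\inf_{w\in\mathcal X}\{\|x-A^kw\|+s^k\|w\|\}=O(s^\mu),\qquad s\searrow0.\tag{1.3}$$

This form of the source condition $x\in\mathcal R(A^\mu)$ needs no fractional powers. When $\mu$ is an integer, every $x\in\mathcal R(A^\mu)$ satisfies it with $k=\mu$.

Calvetti, Lewis and Reichel [2, Theorem 3.11] showed that GMRES is a regularization method under two assumptions. The Arnoldi process for $\{A,b\}$ must break down after finitely many steps, say $\ell$. Moreover, $\alpha\ge\|p_\ell(A)\|$ is required, where $p_\ell$ is the last discrepancy polynomial for the unknown right-hand side $b$.

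For self-adjoint operators, Hanke [8] obtains the optimal rate $\delta^{\mu/(\mu+1)}$ for minimal residual methods without breakdown, building on Nemirovskii's analysis [11] of the conjugate gradient method. Plato [15] uses resolvent conditions in sectors to analyze linear methods, such as those of Richardson and Lavrentiev. Caruso, Michelangeli and Novati [3] investigate when $x$ lies in the closure of the Krylov subspaces, and difficulties of GMRES on ill-posed problems are described in [5, 12]. We know of no published convergence rates for GMRES with Stopping Rule 1.1 that cover non-normal operators without breakdown.

Our main result, Theorem 3.8, has the following special case. Suppose that $\zeta(\zeta I-A)^{-1}$ is bounded on one ray from the origin. It is then bounded in a closed sector of some opening $g\pi$, $0<g<1$. The spectrum may occupy all other directions, and nothing is assumed about the numerical range or about normality. If $\alpha$ exceeds a number that depends only on $A$ and the ray, and $x$ has smoothness $\mu$, then

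$$\|x-x_{m_\delta}^\delta\|=O\big(m_\delta^{2-2g}\,\delta^{\frac{\mu}{\mu+1}}\big),\qquad \|x-x_{m_\delta}^\delta\|=O\big(\delta^{\frac{\mu-\mu_0}{\mu+1}}\big),\qquad\mu_0=\frac2g-2.\tag{1.4}$$

Theorem 4.2 shows that the power of $m_\delta$ in the first bound and the power of $\delta$ in the second are best possible, and that the error may be unbounded when $\mu<\mu_0$.

For compact operators the resolvent bound is needed only near the origin, and fast decay of the singular values reduces $\mu_0$. With several sectors the loss of order can disappear. For arbitrary $A$ in the case of breakdown, Theorem 3.2 replaces $\|p_\ell(A)\|$ by a threshold $\alpha_*\le\|p_\ell(A)\|$. In particular, every $\alpha>1$ is admissible when $A$ is compact and the eigenvalues present in $b$ are algebraically simple.

Section 2 derives an identity for the discrepancy polynomial. The error bounds are proved in Section 3. Section 4 contains applications and the example that shows sharpness.

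## 2. The GMRES method.

A real space may be complexified without changing the iterates, so we take $\mathcal X$ to be complex. The inner product is linear in its first argument. We write $\Pi_m$ for the polynomials of degree at most $m$, and $\Pi_m^{(0)}$ for those with the value one at the origin. Let

$$\mathcal K_m(A,b^\delta)=\{P(A)b^\delta:P\in\Pi_{m-1}\},\qquad\mathcal K_0(A,b^\delta)=\{0\}.$$

The iterate $x_m^\delta$ minimizes $\|b^\delta-Av\|$ over $v\in\mathcal K_m(A,b^\delta)$. Thus,

$$x_m^\delta=q(A)b^\delta,\qquad d_m^\delta:=b^\delta-Ax_m^\delta=p(A)b^\delta,\qquad p(z)=1-zq(z)\in\Pi_m^{(0)}.$$

We call $p$ the discrepancy polynomial of step $m$. The norms $\|d_m^\delta\|$ do not increase with $m$, and

$$\langle P(A)b^\delta,d_m^\delta\rangle=0\quad\text{for all }P\in\Pi_m\text{ with }P(0)=0.\tag{2.1}$$

The noise $\eta=b^\delta-b$ and the error $y=x-x_m^\delta$ are related by

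$$y=p(A)x-q(A)\eta,\qquad Ay=d_m^\delta-\eta.\tag{2.2}$$

For $\zeta\ne0$ in the resolvent set of $A$, define $R_\zeta=\zeta(\zeta I-A)^{-1}$. Then

$$AR_\zeta=R_\zeta A=\zeta(R_\zeta-I).\tag{2.3}$$

Resolvents and function theory are established tools for Krylov methods; see Hochbruck and Lubich [9] and Nevanlinna [13]. The identity in the next proof is related to the classical one between orthogonal polynomials and functions of the second kind. It allows us to bound $p$ without locating its zeros.

**LEMMA 2.1.** *Let $m\ge1$ and $\|d_{m-1}^\delta\|>\alpha\delta$. Define*

$$\Lambda(v)=\frac{\langle v,d_{m-1}^\delta\rangle}{\|d_{m-1}^\delta\|^2},\qquad G(\zeta)=1-\Lambda(R_\zeta b^\delta).$$

*Then $\|\Lambda\|\le1/(\alpha\delta)$. Moreover, with $p$ the discrepancy polynomial of step $m$,*

$$|p(\zeta)G(\zeta)|\le1+\|R_\zeta\|,\tag{2.4}$$

$$\alpha\delta\,|\zeta G(\zeta)|\le\operatorname{dist}\big(R_\zeta b^\delta,\mathcal K_{m-1}(A,b^\delta)\big).\tag{2.5}$$

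*Proof.* The bound for $\Lambda$ is clear. Applying (2.1) at step $m-1$ gives $\Lambda(P(A)b^\delta)=P(0)$ for all $P\in\Pi_{m-1}$. Choose $P(z)=\zeta(p(\zeta)-p(z))/(\zeta-z)$. Then $P(0)=p(\zeta)-1$ and $P(A)b^\delta=p(\zeta)R_\zeta b^\delta-R_\zeta d_m^\delta$. Hence,

$$p(\zeta)G(\zeta)=1-\Lambda(R_\zeta d_m^\delta).$$

This yields (2.4), because $\|d_m^\delta\|\le\|d_{m-1}^\delta\|$.

We have $\Lambda(b^\delta)=1$, and $\Lambda$ vanishes on $A\mathcal K_{m-1}(A,b^\delta)$. By (2.3), therefore, $\zeta G(\zeta)=-\Lambda(A(R_\zeta b^\delta-v))$ for every $v\in\mathcal K_{m-1}(A,b^\delta)$. This proves (2.5). □

**LEMMA 2.2.** *Let $P\in\Pi_m$, $m\ge1$, and $r>0$. Suppose that every circle about the origin with radius in $[r,2r]$ contains a point where $|P|\le B$. Then $|P(z)|\le B(12+6|z|/r)^m$ for all $z\in\mathbb C$.*

*Proof.* Choose such points $z_i$ with $|z_i|=r(1+i/m)$, $0\le i\le m$. Since $|z_i-z_j|\ge r|i-j|/m$, Lagrange's formula gives

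$$|P(z)|\le B\Big(2+\frac{|z|}r\Big)^m\sum_{i=0}^m\frac{m^m}{i!\,(m-i)!}.$$

The sum equals $(2m)^m/m!\le6^m$. □

## 3. Regularizing property of the GMRES method.

We first let $A$ be arbitrary and compare the discrepancy polynomial with any polynomial that gives a somewhat smaller discrepancy than the stopping rule demands. We use von Neumann's inequality, $\|P(A)\|\le\max_{|z|\le1}|P(z)|$.

**LEMMA 3.1.** *Let $0<\alpha_1<\alpha$, let $P\in\Pi_n^{(0)}$ satisfy $\|P(A)b^\delta\|\le\alpha_1\delta$, and put $B=\max_{|z|\le4}|P(z)|$. Then $m_\delta\le n$ and*

$$\|x-x_{m_\delta}^\delta\|\le C\,15^{m_\delta}B\,(\|P(A)x\|+\delta),$$

*where $C$ depends only on $\alpha$ and $\alpha_1$.*

*Proof.* The minimization property gives $m:=m_\delta\le n$. For $2\le r\le4$,

$$\frac1{2\pi i}\oint_{|\zeta|=r}P(\zeta)G(\zeta)\frac{d\zeta}\zeta=1-\Lambda(P(A)b^\delta),$$

and the right-hand side has modulus at least $1-\alpha_1/\alpha$. Each of these circles therefore contains a point where $|G|\ge(1-\alpha_1/\alpha)/B$. There $\|R_\zeta\|\le2$, so $|p|\le CB$ by (2.4).

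Lemma 2.2 bounds $p$ by $C15^mB$ on the unit disk. A bound of the same form follows for $q$ by the maximum principle, and hence for $\|p(A)\|$ and $\|q(A)\|$. Write $P(z)=1-zQ(z)$. Then $\|Q(A)\|\le2B$, and (2.2) gives

$$y=P(A)y+Q(A)Ay=p(A)P(A)x-q(A)P(A)\eta+Q(A)(d_m^\delta-\eta).$$

It remains to note that $\|P(A)\eta\|\le\alpha_1\delta+\|P(A)x\|$. □

Breakdown of the Arnoldi process for $\{A,b\}$ after $\ell$ steps means that $\mathcal K=\mathcal K_\ell(A,b)$ has dimension $\ell$ and is invariant under $A$. The polynomial $p_\ell$ is then the characteristic polynomial of $A|_{\mathcal K}$, normalized by $p_\ell(0)=1$.

**THEOREM 3.2.** *Assume such a breakdown, let $\Theta$ be the orthogonal projector onto $\mathcal K^\perp$, and define*

$$\alpha_*=\inf\{\|\Theta P(A)\|:\ P\text{ a polynomial},\ P(0)=1,\ P(A)b=0\}\le\|p_\ell(A)\|.$$

*If $\alpha>\alpha_*$, then $m_\delta=O(1)$ and $\|x-x_{m_\delta}^\delta\|=O(\delta)$ as $\delta\searrow0$, uniformly in $b^\delta$. If $A$ is compact and the zeros of $p_\ell$ are algebraically simple eigenvalues of $A$, then $\alpha_*\le1$.*

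*Proof.* Fix an admissible $P$ with $\|\Theta P(A)\|<\alpha_1<\alpha$. Since $A$ is injective, $P(A)x=0$, and $Ab,\dots,A^\ell b$ is a basis of $\mathcal K$. Thus, $(I-\Theta)P(A)\eta=\varphi(A)b$ for some $\varphi\in\Pi_\ell$ with $\varphi(0)=0$ and coefficients of size $O(\delta)$. We obtain

$$(P-\varphi)(A)b^\delta=\Theta P(A)\eta-\varphi(A)\eta,\qquad(P-\varphi)(A)x=-\varphi(A)x.$$

For small $\delta$, the first element has norm at most $\alpha_1\delta$, and the second has norm $O(\delta)$. Lemma 3.1, applied to $P-\varphi$, proves the first assertion.

Under the additional assumptions, $\mathcal K$ is the range of the Riesz projector $E$ for the zeros of $p_\ell$. Cover the spectrum and the origin by the interiors of finitely many disjoint closed disks, such that each zero of $p_\ell$ has a disk of its own. By Runge's theorem, there are polynomials $f_n$ that converge uniformly to zero on the disks of these zeros, and to $1/p_\ell$ on the other disks. The polynomials $P_n=p_\ell f_n/f_n(0)$ are admissible, and $\Theta P_n(A)\to\Theta(I-E)=\Theta$ in norm. □

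The rate $O(\delta)$ was obtained in [2] for $\alpha\ge\|p_\ell(A)\|$. That bound can be large: if $\|A\|=1$ and $Ab=\lambda b$, then $\|p_1(A)\|\ge1/|\lambda|-1$.

No $\alpha<1$ is admissible for an ill-posed problem. Indeed, $A$ is then not surjective, so there are unit elements $v$ with $\|A^*v\|$ arbitrarily small. For $\eta=\delta v$, termination and (2.2) imply $\|y\|\,\|A^*v\|\ge(1-\alpha)\delta$.

The next example shows that, without breakdown, no assumption on the error-free Arnoldi process alone can suffice.

*Example 3.1.* Let $A_1$ be injective with $\|A_1\|\le1/2$, and let $b_1\in\mathcal R(A_1)$ be any element for which the Arnoldi process does not break down. Let $Z$ be the down-shift on $\ell_2$ and $e_1$ the first axis vector. Put $A=A_1\oplus Z$, $b=(b_1,0)$ and $b^\delta=(b_1,\delta e_1)$.

Suppose that the iterations terminate for a sequence $\delta\searrow0$. The last discrepancy polynomials $p(z)=\sum c_jz^j$ satisfy $\sum|c_j|^2\le\alpha^2$ and $\|p(A_1)b_1\|\le\alpha\delta$. A subsequence converges locally uniformly in the unit disk to a function $f$ with $f(0)=1$ and $f(A_1)b_1=0$. Near the disk $|z|\le1/2$, the function $f$ is a polynomial $P\ne0$ times a function without zeros. Hence $P(A_1)b_1=0$, a contradiction. Thus, GMRES is not a regularization method for any $\alpha$. □

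We therefore impose a condition on the operator.

**DEFINITION (Condition $S(a,g)$).** *Let $0<g\le a<2$. The operator $A$ satisfies Condition $S(a,g)$ if there are $\rho>0$ and numbers $\xi_1,\dots,\xi_J$ of modulus one, $J\geq1$, with the following properties.*

1. *The sectors $\Sigma_j(g)=\{\zeta\ne0:|\arg(\zeta/\xi_j)|\le g\pi/2\}$ are disjoint, and each of the $J$ sectors between them has opening at most $a\pi$.*
2. *$R_\zeta$ exists and is uniformly bounded for $\zeta\in\bigcup_j\Sigma_j(g)$ with $|\zeta|\le\rho$.*
3. *The circle $|\zeta|=\rho$ lies in the unbounded component of the resolvent set.*

*In this case we put*

$$\alpha_0=\max_j\ \limsup_{r\searrow0}\|R_{r\xi_j}\|.\tag{3.1}$$

The third property holds for every $\rho>1$. If $A$ is compact, it holds for all but countably many $\rho$.

By the Neumann series, $\|R_\zeta\|\le M$ implies $\|(\zeta'I-A)^{-1}\|\le2M/|\zeta|$ for $|\zeta'-\zeta|\le|\zeta|/(2M)$. Thus, if $R_\zeta$ is bounded on one ray, called a ray of minimal growth, then $S(2-g,g)$ holds with $J=1$ for some $g\in(0,1)$. For compact $A$, boundedness on the part of the ray near the origin is enough.

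*For the rest of this section, we assume Condition $S(a,g)$ and fix $\alpha>\alpha_0$ and an integer $k\ge1$.* The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $A$, the data in the condition, $\alpha$ and $k$.

The Neumann series also provides numbers $g<g_1<g_2<2$ and $M$, and an open annulus $\mathcal A\subset\{|\zeta|>\rho/2\}$ that contains the circle $|\zeta|=\rho$, such that the sectors $\Sigma_j(g_2)$ are disjoint and $\|R_\zeta\|\le M$ on the connected open sets

$$W_j=\mathcal A\cup\{\zeta\in\operatorname{int}\Sigma_j(g_2):|\zeta|<\rho\}.$$

Choose $0<\epsilon<1/3$ and $0<s_0\le\min\{1,\rho/4\}$ such that

$$(M+1)s_0\le\epsilon\alpha,\qquad\|R_{r\xi_j}\|\le(1-3\epsilon)\alpha\quad\text{for }0<r\le s_0\text{ and all }j.\tag{3.2}$$

In Lemmas 3.3–3.7, the elements $u,w$ and the number $s$ are arbitrary subject to

$$x=u+A^kw,\qquad0<s\le s_0,\qquad s(\|u\|+s^k\|w\|)\le s_0\delta.\tag{3.3}$$

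Such a choice always exists: take $w=0$ and $s$ small.

**LEMMA 3.3.** *Let $m$ and $G$ be as in Lemma 2.1. For every $j$ and every $\tau\in(0,s]$, there are $N\ge1$ and $r_0\in[c\tau,\tau]$ such that*

$$|G(r_0\xi_j)|\ge\epsilon N,\qquad|G(\zeta)|\le CN(1+|\zeta|/\tau)^{k+1}\quad\text{for }\zeta\in W_j.$$

*Proof.* Repeated use of (2.3) gives $R_\zeta A^{k+1}=\zeta^{k+1}(R_\zeta-I)-\sum_{i=1}^k\zeta^iA^{k+1-i}$. Since $b^\delta=\eta+Au+A^{k+1}w$, it follows that

$$G(\zeta)=Q(\zeta)-\Lambda(R_\zeta\eta)-\zeta\Lambda\big((R_\zeta-I)(u+\zeta^kw)\big),$$

where $Q(\zeta)=1+\sum_{i=1}^k\zeta^i\Lambda(A^{k+1-i}w)$. By (3.2) and (3.3),

$$|G(\zeta)-Q(\zeta)|\le\|R_\zeta\|/\alpha+\epsilon\max\{1,|\zeta|/s\}^{k+1},\qquad\zeta\in W_j.\tag{3.4}$$

Let $N=\max_{0\le r\le\tau}|Q(r\xi_j)|\ge Q(0)=1$. All norms on $\Pi_k$ are equivalent, so the coefficients of $z\mapsto Q(\tau\xi_jz)$ are bounded by $CN$. Together with (3.4), this gives the upper bound for $G$.

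It also gives $|Q'|\le CN/\tau$ on the segment $[0,\tau]\xi_j$. Hence, for $c$ small enough, there is $r_0\in[c\tau,\tau]$ with $|Q(r_0\xi_j)|\ge(1-\epsilon)N$. At this point the right-hand side of (3.4) is at most $1-2\epsilon$. Therefore, $|G(r_0\xi_j)|\ge(1-\epsilon)N-(1-2\epsilon)\ge\epsilon N$. □

**LEMMA 3.4.** *The index $m_\delta$ is finite. If $A$ is compact with singular values $\sigma_i(A)=O(i^{-\nu})$ for some $\nu>0$, then, with $C$ depending also on $\nu$,*

$$m_\delta\le C\big(s^{-1/\nu}+\log(\|b\|/\delta)\big).$$

*Proof.* Let $\|d_n^\delta\|>\alpha\delta$. Lemma 3.3 with $m=n+1$ and $\tau=s$, combined with (2.5), gives a point $\zeta$ of the segment $[cs,s]\xi_1$ with

$$\operatorname{dist}\big(R_\zeta b^\delta,\mathcal K_n(A,b^\delta)\big)\ge cs\delta.\tag{3.5}$$

If $v$ is orthogonal to all the Krylov subspaces, then $\langle(\zeta I-A)^{-1}b^\delta,v\rangle$ vanishes for large $|\zeta|$. It therefore vanishes on the unbounded component of the resolvent set, which contains the segment. Thus, the distance in (3.5) decreases to zero as $n\to\infty$. The convergence is uniform on the segment by Dini's theorem, so $m_\delta<\infty$.

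Moret [10] showed that, if $K$ is compact and $I+K$ is invertible, then $n$ GMRES steps for $I+K$ multiply the residual norm by at most $\prod_{i=1}^n\big(\|(I+K)^{-1}\|\sigma_i(K)\big)$. Apply this to $(I-A/\zeta)v=b^\delta$. This equation has the solution $R_\zeta b^\delta$ and the Krylov subspaces $\mathcal K_n(A,b^\delta)$. For $n=m_\delta-1\ge1$, we obtain from (3.5) and $n!\ge(n/3)^n$ that

$$cs\delta\le M\|b^\delta\|\,\big(C/(sn^\nu)\big)^n.$$

Consequently, either $n^\nu\le2C/s$ or $2^n\le C\|b\|/(s\delta)$. Both cases give the stated bound. □

From now on, $m=m_\delta$ and $p$ is the discrepancy polynomial of step $m$. Let

$$\Gamma=\{|\zeta|=\rho\}\cup\bigcup_j\{\zeta\in\Sigma_j(g_1):|\zeta|\le\rho\}.$$

We need two facts from potential theory. First, if a subharmonic function lies below a superharmonic function on a domain, then a harmonic function lies between them [1, Section 3.6]. Second, by Harnack's inequality, the values of a nonnegative harmonic function on a compact subset of a domain are comparable, with a constant that depends only on the two sets.

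**LEMMA 3.5.** *For $\zeta\in\Gamma$, we have $\log|p(\zeta)|\le C(1+|\zeta|/s)^{1/g}$.*

*Proof.* Fix $j$ and $\tau\in(0,s]$, and take $N$ and $r_0$ from Lemma 3.3. Since $g_2<2$, and $|\zeta|\ge2\tau$ on $\mathcal A$, we have $|1+\zeta/(\tau\xi_j)|\ge c(1+|\zeta|/\tau)$ on $W_j$. The function

$$V(\zeta)=C+\log\frac{N\,|1+\zeta/(\tau\xi_j)|^{k+1}}{|G(\zeta)|}$$

is therefore superharmonic on $W_j$. For $C$ large enough, Lemma 3.3 gives $V\ge0$, and (2.4) gives $V\ge\log|p|$. Hence, there is a harmonic function $U$ on $W_j$ with

$$\max\{0,\log|p|\}\le U\le V.$$

The lower bound in Lemma 3.3 shows that $U(r_0\xi_j)\le C$.

For $0<r\le\rho/2$, the values of $U$ on $\{\zeta\in\Sigma_j(g_1):cr\le|\zeta|\le r\}$ are comparable, uniformly in $r$. This is Harnack's inequality in $\{\zeta\in\operatorname{int}\Sigma_j(g_2):|\zeta|<2r\}$, after scaling by $1/r$. Taking $r=\tau$, we get $\log|p|\le C$ on the arc of $\Sigma_j(g_1)$ of radius $\tau$. Since $\tau\le s$ was arbitrary, the lemma holds for $|\zeta|\le s$.

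Now let $\tau=s$, so that $U(s\xi_j)\le C$. The function $\psi(z)=\xi_j(z+\rho^{-1/g})^{-g}$ maps the right half-plane into $W_j$. Harnack's inequality for the half-plane gives

$$U(\psi(z_1))\le(z_0/z_1)\,U(\psi(z_0)),\qquad0<z_1\le z_0.$$

With $z_0=s^{-1/g}-\rho^{-1/g}$ and $z_1=r^{-1/g}-\rho^{-1/g}$, we obtain $U(r\xi_j)\le C(r/s)^{1/g}$ for $s\le r\le\rho/2$. This bound extends to the arcs of $\Sigma_j(g_1)$ as before. Finally, Harnack's inequality gives $U\le C(\rho/s)^{1/g}$ on the fixed compact subset $\{|\zeta|=\rho\}\cup\{\zeta\in\Sigma_j(g_1):\rho/2\le|\zeta|\le\rho\}$ of $W_j$. □

The set $\{0<|z|\le\rho\}\setminus\Gamma$ consists of open circular sectors $S_1,\dots,S_J$ of opening strictly less than $a\pi$. To carry the bound into these sectors, we trade the order $1/g$ for $1/a$ by passing from $s$ to a smaller scale $t$. This step causes the loss of accuracy in (1.4). Define

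$$n=\min\{m,(\rho/s)^{1/g}\}\ge1,\qquad t=s\,n^{g-a}\le s.\tag{3.6}$$

Let $\omega_j$, with $|\omega_j|=1$, point along the bisector of $S_j$, and put $\phi_j(z)=(1+z/(t\omega_j))^{1/a}$. If $|\arg z|\le\theta<\pi$, then $|\arg(1+z)|\le\theta$ and $|1+z|\ge(1+|z|)\cos(\theta/2)$. Therefore,

$$c(1+|z|/t)^{1/a}\le\operatorname{Re}\phi_j(z)\le(1+|z|/t)^{1/a},\qquad z\in\overline{S_j}.\tag{3.7}$$

**LEMMA 3.6.** *For $|z|\le\rho$, we have $\log|p(z)|\le C(1+|z|/t)^{1/a}$.*

*Proof.* Let $r=sn^g\le\rho$, and note that $n(|z|/r)^{1/a}=(|z|/t)^{1/a}$. For $z\in\Gamma$ with $|z|\le r$, the bound follows from Lemma 3.5, because

$$(|z|/s)^{1/g}=n(|z|/r)^{1/g}\le n(|z|/r)^{1/a}.$$

If $r<|z|\le\rho$, then $n=m$. Lemma 3.5 gives $\log|p|\le Cm$ on the segment $[r/2,r]\xi_1$, and Lemma 2.2 yields

$$\log|p(z)|\le Cm+m\log(12+12|z|/r)\le Cm(|z|/r)^{1/a}.$$

The bound thus holds on $\Gamma\cup\{0\}$, which contains the boundary of each $S_j$. By (3.7) and the maximum principle for $\log|p|-C\operatorname{Re}\phi_j$, it holds in $S_j$ as well. □

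For self-adjoint operators, the error is usually split by a spectral projector [8, 11]. We replace the projector by an analytic cut-off, defined by the contour integrals that are standard for sectorial operators [7].

**LEMMA 3.7.** *With $t$ given by (3.6), $\|x-x_m^\delta\|\le C(\|u\|+t^k\|w\|+\delta/t)$.*

*Proof.* Let $S=\bigcup_jS_j$. For $f$ continuous on $\overline S$, holomorphic in $S$ and $O(|z|)$ at the origin, define

$$[f]=\frac1{2\pi i}\sum_j\int_{\partial S_j}f(\zeta)R_\zeta\frac{d\zeta}\zeta,\qquad\text{so that}\qquad\|[f]\|\le C\int_{\partial S}|f(\zeta)|\frac{|d\zeta|}{|\zeta|}.\tag{3.8}$$

The operator $[f]$ commutes with $A$, and $A[f]=[zf]$ by (2.3) and Cauchy's theorem. Let $E$ be the Riesz projector for the part of the spectrum in $|z|<\rho$. Since $R_\zeta$ is bounded and holomorphic between the $S_j$, the contour for $[z]$ may be replaced by the circle $|\zeta|=\rho$. Thus, $[z]=AE$, and $[P]=EP(A)$ for all polynomials with $P(0)=0$.

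Consider the four polynomials

$$z/t,\qquad p(z),\qquad(z/t)^kp(z),\qquad tq(z).\tag{3.9}$$

By Lemma 3.6, each of them satisfies $\log|P(z)|\le C_1(1+|z|/t)^{1/a}$ for $|z|\le\rho$. For $tq$, we use $|tq|\le1+|p|$ when $|z|\ge t$, and the maximum principle when $|z|\le t$.

Choose $\lambda=(C_1+1)/c$, with $c$ from (3.7), and define

$$h(z)=1-\big(1-\exp(\lambda-\lambda\phi_j(z))\big)^2,\qquad z\in\overline{S_j}.$$

Then

$$|h(z)|\le C\exp\big(-(C_1+1)(1+|z|/t)^{1/a}\big),\qquad|1-h(z)|\le C\min\{1,|z|^2/t^2\}.$$

By (3.8), the operator $F=[(1-h)/z]$ satisfies $\|F\|\le C/t$.

Put $H=E-AF$. Then $HP(A)=[hP]$ whenever $P(0)=0$. For each polynomial $P$ in (3.9), we have $|P(0)|\le C$. Using the Schwarz lemma in $|z|\le t$, we also have

$$|h(z)(P(z)-P(0))|\le C\min\{1,|z|/t\}\exp\big(-(|z|/t)^{1/a}\big),\qquad z\in\overline S.$$

Therefore, (3.8) gives $\|H(P(A)-P(0)I)\|\le C$. In particular, $\|AH\|\le Ct$. For $\zeta=t\xi_1$, we have $\|R_\zeta A\|\le(M+1)t$ and

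$$H=R_\zeta(I-A/\zeta)H=R_\zeta E-R_\zeta AF-R_\zeta AH/\zeta.$$

Hence $\|H\|\le C$, and so $\|HP(A)\|\le C$ for all four polynomials.

By (2.2) and (3.3), the error can be written as

$$y=Hy+FAy+(I-E)y,\qquad Hy=Hp(A)u+Hp(A)A^kw-Hq(A)\eta.$$

We have just shown that $\|Hy\|\le C(\|u\|+t^k\|w\|+\delta/t)$. The stopping rule gives $\|Ay\|\le(\alpha+1)\delta$, so $\|FAy\|\le C\delta/t$. Finally, $A$ is boundedly invertible on the range of $I-E$. Thus, $\|(I-E)y\|\le C\delta\le C\delta/t$. □

The main theorem compares the error with the quantity

$$\mathcal E_k(x,\delta)=\inf\{\|x-A^kw\|+s^k\|w\|+\delta/s:\ w\in\mathcal X,\ 0<s\le1\}.$$

If (1.3) holds, then the choice $s=\delta^{1/(\mu+1)}$ gives $\mathcal E_k(x,\delta)=O(\delta^{\mu/(\mu+1)})$.

**THEOREM 3.8.** *Let $A$ satisfy Condition $S(a,g)$, let $\alpha>\alpha_0$ with $\alpha_0$ given by (3.1), and let $k\ge1$ be an integer. For every solution $x$ and every $b^\delta$ that satisfies (1.2) with $(\alpha+1)\delta<\|b\|$, the index $m_\delta$ is finite and*

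$$\|x-x_{m_\delta}^\delta\|\le C\,\min\Big\{m_\delta,\ \big(\mathcal E_k(x,\delta)/\delta\big)^{1/g}\Big\}^{a-g}\ \mathcal E_k(x,\delta).\tag{3.10}$$

*If $A$ is compact with $\sigma_i(A)=O(i^{-\nu})$, $\nu>0$, then also*

$$m_\delta\le C\Big(\big(\mathcal E_k(x,\delta)/\delta\big)^{1/\nu}+\log(\|b\|/\delta)\Big).\tag{3.11}$$

*The constants do not depend on $x$, $b^\delta$ or $\delta$.*

*Proof.* Choose $w$ and $s_1\in(0,1]$ such that, with $u=x-A^kw$,

$$\mathcal E:=\|u\|+s_1^k\|w\|+\delta/s_1\le2\mathcal E_k(x,\delta).$$

Put $s=s_0\delta/\mathcal E$. Then $s\le s_0s_1$, and (3.3) holds. Lemma 3.4 shows that $m_\delta$ is finite and gives (3.11). By (3.6), we have $t\le s_1$, $\delta/t=n^{a-g}\mathcal E/s_0$ and $n\le C\min\{m_\delta,(\mathcal E/\delta)^{1/g}\}$. Lemma 3.7 now yields (3.10). □

**COROLLARY 3.9.** *Let $A$ satisfy Condition $S(a,g)$ and let $\alpha>\alpha_0$.*

*(i) If $x$ has smoothness $\mu$, then, uniformly in $b^\delta$,*

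$$\|x-x_{m_\delta}^\delta\|=O\big(\delta^{(\mu-\mu_0)/(\mu+1)}\big),\qquad\mu_0=(a-g)/g.\tag{3.12}$$

*The GMRES method is a regularization method when $\mu\ge\mu_0$.*

*(ii) If $A$ is compact with $\sigma_i(A)=O(i^{-\nu})$, then (3.12) also holds with $\mu_0=(a-g)/\nu$. If the singular values decay faster than any power, then the error is $O(\delta^\gamma)$ for every $\gamma<\mu/(\mu+1)$.*

*(iii) If $a=g$, then the GMRES method is a regularization method for every nonzero $b\in\mathcal R(A)$.*

*Proof.* The rates follow by inserting $\mathcal E_k(x,\delta)=O(\delta^{\mu/(\mu+1)})$ into (3.10) and (3.11). If $\mu=\mu_0>0$ in (i), then $a>g$. In that case Condition $S(a,g')$ holds with the same $\xi_j$ for some $g'>g$, which lowers $\mu_0$.

For (iii), let $\zeta=r\xi_1$ with $r\searrow0$. The elements $R_\zeta x$ are bounded, and $AR_\zeta x\to0$ by (2.3). Since $A$ is injective, $R_\zeta x\to0$ weakly. But $x-R_\zeta x\in\mathcal R(A)$, so $x$ lies in the closure of $\mathcal R(A)$. Hence $\mathcal E_1(x,\delta)\to0$, and (3.10) applies. □

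The bounds (1.4) are the case $J=1$, $a=2-g$ of (3.10) and (3.12).

## 4. Examples.

We verify Condition $S(a,g)$ for two classes of operators, and then show that the exponents in (1.4) are sharp.

*Example 4.1.* Let $A=B(I+K)$ be injective, where $B$ is compact, self-adjoint and injective, and $K$ is compact. The operator $B$ may be indefinite, and $K$ need not be small. These are the weak perturbations of Keldysh, and the following resolvent argument is classical; cf. [6, Chapter V].

Take $\xi_{1,2}=\pm i$ and $a=g=1/2$. In the two sectors, $R^B_\zeta=(I-B/\zeta)^{-1}$ is bounded, and both it and its adjoint tend strongly to zero as $\zeta\to0$. Hence $R_\zeta^BK$ and $KR_\zeta^B$ tend to zero in norm. From

$$R_\zeta^B(I-A/\zeta)=I+K-R_\zeta^BK,$$

we conclude that $R_\zeta$ exists for small $\zeta$ in the sectors, and that $\|R_\zeta-R_\zeta^B\|\to0$. Thus, $S(1/2,1/2)$ holds with $\alpha_0\le1$. For every $\alpha>1$, GMRES is a regularization method for all solutions, and it attains the rate $\delta^{\mu/(\mu+1)}$ for every smoothness $\mu>0$. □

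*Example 4.2.* Let $1<\beta<2$, and consider on $L^2(0,1)$ the Volterra operator

$$(Ax)(\tau)=\frac1{\Gamma(\beta)}\int_0^\tau(\tau-\sigma)^{\beta-1}x(\sigma)\,d\sigma.$$

It is the power $\beta$ of the accretive integration operator. Therefore, $R_\zeta$ is bounded in $|\arg\zeta|\ge a\pi/2$ for every $a\in(\beta,2)$; see [7, Chapter 3]. Thus, $S(a,2-a)$ holds with $\xi_1=-1$. Since $A$ maps boundedly into the Sobolev space $H^\beta(0,1)$, we have $\sigma_i(A)=O(i^{-\beta})$. By Corollary 3.9(ii), GMRES with $\alpha>\alpha_0$ is a regularization method when $\mu>2-2/\beta$. This includes every $x\in\mathcal R(A)$. □

For the rest of this section, fix $0<g<1$, $a=2-g$ and $\mu>0$. The constants $c$ and $C$ now depend only on $g$ and $\mu$. Powers are principal, and

$$\Omega=\{re^{i\theta}:r\ge0,\ |\theta|\le a\pi/2\},\qquad\Omega_0=\{z\in\Omega:|z|\le1/8\}.$$

The sharpness example combines two kinds of blocks. Normal blocks carry the solution and force many iterations. Non-normal blocks carry only noise, and GMRES inverts them almost exactly during these iterations. The first kind rests on a standard estimate for polynomials on a circular sector. Related estimates of the iteration count can be found in [4].

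**LEMMA 4.1.** *For every $N\ge1$, there are a real invertible normal matrix $D_N$ of order at most $4N+2$ with eigenvalues in $\Omega_0$, and a real unit vector $w_N$, such that*

$$\|P(D_N)D_N^{\mu+1}w_N\|\ge cN^{-g(\mu+1)}\quad\text{for all }P\in\Pi_N^{(0)}.$$

*Proof.* Let $P_*\in\Pi_N^{(0)}$ minimize $\max_{\Omega_0}|z^{\mu+1}P(z)|$, and let $B>0$ be the minimum. Lemma 2.2, applied with the segment $[1/16,1/8]$, gives $|z|^{\mu+1}|P_*(z)|\le BC^N$ for $|z|\le1/8$.

The map $z\mapsto(-8z)^{1/g}$ takes $\{|z|<1/8\}\setminus\Omega_0$ onto a half disk. Hence the circular arc of this domain has harmonic measure at most $C|z|^{1/g}$ at $z$. The two-constants theorem yields

$$|z|^{\mu+1}|P_*(z)|\le B\exp(CN|z|^{1/g}),\qquad|z|\le1/8.$$

The maximum principle in the disk $|z|\le N^{-g}/8$ now gives $1=P_*(0)\le CBN^{g(\mu+1)}$.

We use the characterization of best uniform approximation from an $N$-dimensional complex space, due to Rivlin and Shapiro [16]. It states that the error function is orthogonal to the space with respect to a probability measure carried by at most $2N+1$ points at which the error has maximal modulus. Apply this to the approximation of $z^{\mu+1}$ from $z^{\mu+2}\Pi_{N-1}$. We obtain points $z_i\in\Omega_0\setminus\{0\}$ and weights $\lambda_i>0$ with sum one, such that

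$$\sum_i\lambda_i|z_i^{\mu+1}P(z_i)|^2\ge B^2\quad\text{for all }P\in\Pi_N^{(0)}.$$

Let $D_N$ be block diagonal with blocks $\begin{bmatrix}\operatorname{Re}z_i&-\operatorname{Im}z_i\\ \operatorname{Im}z_i&\operatorname{Re}z_i\end{bmatrix}$, and let $w_N$ have the blocks $[\sqrt{\lambda_i},0]^T$. Then the norm in the lemma is at least $B/\sqrt2$. □

**THEOREM 4.2.** *Let $0<g<1$, $a=2-g$, $\mu>0$ and $\mu_0=(a-g)/g$. There are a compact injective operator $A$ on the real space $\ell_2$ with*

$$\|(\zeta I-A)^{-1}\|\le1/\operatorname{dist}(\zeta,\Omega),\qquad\zeta\notin\Omega,\tag{4.1}$$

*a solution $x$ of smoothness $\mu$, a sequence $\delta\searrow0$, and real right-hand sides $b^\delta$ that satisfy (1.2), with the following property. For every $\alpha>0$, along this sequence,*

$$m_\delta=\delta^{-\frac1{g(\mu+1)}+o(1)},\qquad\|x-x_{m_\delta}^\delta\|\ge\delta^{\frac{\mu-\mu_0}{\mu+1}+o(1)}.\tag{4.2}$$

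*Proof.* Let $Z_n$ be the down-shift matrix of order $n$, and put $T_n=(I-Z_n)^a$. The function $(1-z)^a$ is holomorphic in the unit disk, is continuous on its closure, and takes values in $\Omega$. By von Neumann's inequality, $\|T_n\|\le4$ and $T_n$ satisfies (4.1). The matrices $D_N$ also satisfy (4.1), and so do all positive multiples of these matrices.

We construct blocks $A_i$ recursively, starting from $\delta_0=1$. Let $\chi_i$ be the characteristic polynomial of $A_1\oplus\dots\oplus A_{i-1}$, normalized by $\chi_i(0)=1$, with $\chi_1=1$. Choose first $\epsilon_i$ and then an integer $n_i$ such that

$$0<\epsilon_i\le\delta_{i-1}/4,\qquad\max_{|z|\le2}|\chi_i(\epsilon_iz)-1|\le1/2,\qquad n_i\ge\max\{\deg\chi_i,\epsilon_i^{-i}\}.$$

Define

$$A_i=\epsilon_i(D_{3n_i}\oplus T_{n_i}),\qquad\delta_i=\epsilon_i^{\mu+3}n_i^{-g(\mu+1)},$$

$$A=\bigoplus_iA_i,\qquad x=\bigoplus_i\big(\epsilon_i(\epsilon_iD_{3n_i})^\mu w_{3n_i}\oplus0\big).$$

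We have $\epsilon_1\le1/4$ and $\epsilon_{i+1}\le\epsilon_i/4$. Thus, $A$ is compact and injective, satisfies (4.1), and has norm at most one. Also $\|b\|\le1$.

The solution lies in the range of the power $\mu$ of the normal operator $\bigoplus_i\epsilon_iD_{3n_i}$. Splitting the spectrum of this operator at $|z|=s$ proves (1.3) for every $k\ge\mu$. Since $n_i^{-1/i}\le\epsilon_i\le1$, we have

$$\delta_i=n_i^{-g(\mu+1)+o(1)}.\tag{4.3}$$

Fix a large $i$ and drop this index from $\delta_i,\epsilon_i,n_i,\chi_i$. Write $D=D_{3n}$, $T=T_n$, $Z=Z_n$ and $\mathbf 1=[1,\dots,1]^T\in\mathbb R^n$. We obtain $b^\delta$ from $b$ by deleting all blocks after the $i$th one and placing $\delta\mathbf 1/(2\sqrt n)$ in the component that belongs to $T$. The deleted part has norm at most $\sum_{j>i}\epsilon_j\le\delta/3$, so (1.2) holds.

Lemma 4.1 gives $\|d_{3n}^\delta\|\ge c\delta/\epsilon$, which exceeds $\alpha\delta$ for large $i$. On the other hand, $b^\delta$ lies in an invariant subspace of dimension at most $14n+2$, on which $A$ is invertible. Therefore,

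$$3n<m_\delta\le16n.$$

Together with (4.3), this proves the first part of (4.2).

Let $d_T$ be the component of $d_{m_\delta}^\delta$ that belongs to $T$. We show that it is exponentially small. For a unit vector $v=[v_0,\dots,v_{n-1}]^T$, put $\hat v(z)=\sum_jv_jz^j$ and

$$f(z)=\frac{z^{1/a}\,\hat v(1-z^{1/a})}{z^n\chi(\epsilon z)}.$$

On the disk $|z-1|\le1/2$, the binomial series gives $|1-z^{1/a}|\le1$. Hence $|f|\le3\sqrt n\,2^n$ there. Let $f_n$ be the Taylor polynomial of $f$ of degree $n-1$ at $z=1$. By Cauchy's estimates,

$$|f_n(z)|\le3\sqrt n\,2^n\sum_{j<n}(9/4)^j\le3\sqrt n\,(9/2)^n,\qquad|z|\le1/8.$$

The polynomial $\varphi(z)=z^n\chi(\epsilon z)f_n(z)$ has degree less than $3n$ and vanishes at the origin. Since $D$ is normal, $\|\varphi(D)\|\le5\sqrt n\,(9/16)^n$. Further, $(T-I)^n=0$ implies $f_n(T)=f(T)$, and so

$$\varphi(T)\mathbf 1=\hat v(Z)(I-Z)\mathbf 1=\hat v(Z)e_1=v.$$

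The operator $\varphi(A/\epsilon)$ contains the factor $\chi(A)$ and therefore vanishes on the first $i-1$ blocks. By (2.1), $\varphi(A/\epsilon)b^\delta$ is orthogonal to $d_{m_\delta}^\delta$. It follows that

$$\frac\delta{2\sqrt n}\,|\langle v,d_T\rangle|\le\|\varphi(D)\|\,\|b\|\,\alpha\delta.$$

Since $v$ was arbitrary, $\|d_T\|\le10\alpha n(9/16)^n$.

The component of $x$ that belongs to $T$ vanishes, while that of $x_{m_\delta}^\delta$ equals $(\epsilon T)^{-1}\big(\delta\mathbf 1/(2\sqrt n)-d_T\big)$. The binomial series gives $\|T^{-1}\|\le\sum_{j<n}(j+1)\le n^2$. It also shows that $T^{-1}\mathbf 1=(I-Z)^{-a-1}e_1$ has the entries $\binom{j+a}{j}\ge c(j+1)^a$, $0\le j<n$. Hence, by (4.3), for large $i$,

$$\|x-x_{m_\delta}^\delta\|\ge\epsilon^{-1}\big(c\,\delta n^a-10\alpha n^3(9/16)^n\big)\ge\delta n^a.$$

The second part of (4.2) follows from (4.3) and the identity $1-a/(g(\mu+1))=(\mu-\mu_0)/(\mu+1)$. □

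To compare this with (1.4), let $0<\tilde g<1$ be given and apply Theorem 4.2 with $g\in(\tilde g,1)$. By (4.1), $R_\zeta$ is bounded in the closed sector of opening $\tilde g\pi$ about the negative real axis. Moreover, (4.2) implies

$$\|x-x_{m_\delta}^\delta\|\ge m_\delta^{2-2g+o(1)}\,\delta^{\mu/(\mu+1)}.$$

Since $g$ may be arbitrarily close to $\tilde g$, neither the power of $m_\delta$ in the first bound of (1.4) nor the power of $\delta$ in the second can be improved for sectors of opening $\tilde g\pi$. If $\mu<2/\tilde g-2$, then $g$ can be chosen so that the error in (4.2) tends to infinity for every $\alpha$. Together with Corollary 3.9(i), this shows that $\mu\ge2/\tilde g-2$ is exactly the smoothness that guarantees convergence for this class of operators.

These sharpness statements concern one sector. We do not claim that the exponents for several sectors, the exponent in Corollary 3.9(ii), or the bound $\alpha_0$ are best possible.
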